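# Nearly Optimal Level Set Methods for Maxima of Smooth Convex Functions and Minimax Set Theoretic Recovery

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We determine, up to powers of $\ln m$, how many oracle calls are needed in high dimension to minimize the maximum of $m\ge2$ convex functions with $L$-Lipschitz gradients, to accuracy $\varepsilon$, over a known convex set of diameter $D$. Let $\kappa=LD^2/\varepsilon$. If the oracle returns only the value of the maximum and the gradient of one active function, without its index, the answer is $m+\sqrt{m\kappa}$, and a deterministic level set method attains it. If the algorithm chooses the function to be evaluated and $\kappa$ exceeds an absolute constant, the answer is $m\kappa^{1/3}+\sqrt{m\kappa}$, and a randomized level set method attains it in expectation. Both methods stop with a certificate of accuracy. The lower bounds apply to all randomized algorithms that query points of the feasibility set. We deduce the projection complexity of inconsistent minimax set theoretic recovery. Only oracle calls are counted, and auxiliary convex programs are assumed to be solved exactly.**

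*Keywords*—**Analytic center, level set method, minimax recovery, nondifferentiable optimization, oracle complexity, remotest set.**

## I. Introduction

In set theoretic image recovery, each piece of information about the unknown image defines a closed convex set $S_i\subset\mathbb R^N$. Inaccurate information can leave these sets without a common point. Combettes and Luo [5] proposed in that case to minimize the largest of the distances $d(\cdot,S_i)$ over a hard constraint set $S$. With $J_i=d(\cdot,S_i)^2/2$, this is an instance of the problem

$$\text{Find }x^*\in S\text{ such that }J(x^*)=\inf J(S),\qquad J=\max_{1\le i\le m}J_i,\tag{1}$$

where each $J_i$ is convex with an $L$-Lipschitz gradient. Their algorithm adjusts a target level by detecting infeasibility, and it uses one subgradient per iteration, namely the one supplied by the most remote set. They stress that subgradients are far less informative than gradients. This paper measures the loss.

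Let $D$ bound the diameter of $S$, let $\varepsilon$ be the tolerance, and put $\kappa=LD^2/\varepsilon$. One smooth function can be minimized with $O(1+\sqrt\kappa)$ gradients. As many iterations suffice for (1) if each one computes all $m$ gradients [15, Section 2.3]. Generic subgradient methods ignore the structure of (1) and guarantee only $O(\varepsilon^{-2})$ calls. Recent level methods exploit smooth pieces that are hidden from the algorithm [11], [18], but they pay a factor $m$ over the smooth rate. We prove the following, up to powers of $\ln m$.

- With the ordinary subgradient oracle, which returns the gradient of an unidentified active piece, $m+\sqrt{m\kappa}$ calls suffice for a deterministic method. The price of nondifferentiability in the leading term is thus $\sqrt m$.
- With an oracle that evaluates one piece chosen by the algorithm, $m+m\kappa^{1/3}+\sqrt{m\kappa}$ calls suffice in expectation.
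- For $m\ge2$ and in high dimension, no randomized method that queries points of $S$ does better. For the second oracle this requires $\kappa\ge288$. The hard instances are minimax recovery problems.

Section II fixes the notation and the oracles. Section III contains the algorithms, their complexity, and a comparison with earlier work. Section IV treats minimax recovery and gives the lower bounds. The proofs are in Appendix A.

## II. Mathematical foundation

### A. Basic facts

Let $J\colon\mathbb R^N\to\mathbb R$ be convex and let $g$ be a selection of $\partial J$. The *cut* at $x'$ is the affine minorant $\ell\colon x\mapsto J(x')+\langle x-x'\mid g(x')\rangle$. Its error at $x$ is $e(x,x')=J(x)-\ell(x)\ge0$. Since $e(x',x)\ge0$ as well,

$$e(x,x')\le e(x,x')+e(x',x)=\langle x-x'\mid g(x)-g(x')\rangle.\tag{2}$$

If $f$ is convex with an $L$-Lipschitz gradient on $\mathbb R^N$ and $\ell$ is its cut at $x'$, then [15, Thm. 2.1.5]

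$$\frac1{2L}\|\nabla f(x)-\nabla\ell\|^2\le f(x)-\ell(x)\le\frac L2\|x-x'\|^2.\tag{3}$$

The projector onto a nonempty closed convex set $Y$ satisfies

$$(\forall y\in Y)\quad\|P_Yz-y\|^2\le\|z-y\|^2-\|P_Yz-z\|^2.\tag{4}$$

### B. Standing assumptions

The set $S$ is nonempty, compact, convex, and known to the algorithm. Its diameter is at most $D$. We write $\alpha^*=\inf J(S)$, denote the solution set by $S^*$, and put

$$\kappa=LD^2/\varepsilon,\qquad\Lambda=1+\ln m,$$

where $L$, $D$, and $\varepsilon$ are positive. All constants hidden in $O(\cdot)$ are absolute.

The *subgradient oracle* maps $x\in S$ to $(J(x),g(x))$. We use it under one of the following conditions.

**(P)** $S$ can be partitioned into at most $m$ sets such that $\|g(x)-g(x')\|^2\le2L\,e(x,x')$ whenever $x$ and $x'$ lie in the same set.

**(P′)** $S$ can be partitioned into at most $m$ sets on each of which $g$ is $L$-Lipschitz.

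The partition is arbitrary and is never disclosed. By (3), condition (P) holds for (1) if $g(x)$ is always the gradient of one function $J_i$ with $J_i(x)=J(x)$. By (2), condition (P) implies (P′).

The *component oracle* for (1) maps a pair $(x,i)$, with $x\in S$, to $(J_i(x),\nabla J_i(x))$.

## III. Algorithm

### A. Description

#### A.1 The level iteration

Both methods reduce (1) to *local tests*. A local test receives:

- a convex function $F$;
- a compact convex set $B\subset S$, a point $c\in B$, and a radius $r$ such that $\|x-c\|\le r$ on $B$;
- a level $\beta$ and a tolerance $\Delta>0$.

It returns either a point $x\in B$ with $F(x)\le\beta+\Delta$, or an explicit convex function $M\le F$ with $M>\beta$ on $B$. The first outcome lowers the objective. The second permits a long projection step.

**Algorithm 1.**

*Step 0.* Obtain $\bar x\in S$ and $\underline\alpha\le\alpha^*$.

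*Step 1.* If $J(\bar x)-\underline\alpha\le\varepsilon$, terminate. Set $\delta=(J(\bar x)-\underline\alpha)/4$, $\alpha=J(\bar x)-2\delta$, $w=z=\bar x$, and $\sigma=0$. Choose $\gamma>0$ with $\gamma\ge d(\bar x,S^*)$, an integer $q\ge1$, and a convex function $F$ with $J-\delta/2\le F\le J$.

*Step 2.* If $F(w)\le\alpha+\delta$, set $\bar x=w$ and go to Step 1.

*Step 3.* Let $T\colon y\mapsto w+(y-w)/q$. Run a local test with

$$B=T\big(\{y\in S\mid\|y-z\|^2\le\gamma^2/q\}\big),\qquad c=Tz,\qquad r=\gamma/q^{3/2},$$
$$\beta=F(w)-(F(w)-\alpha)/q,\qquad\Delta=\delta/(2q).$$

*Step 4.* If the test returns a point $x$, set $w=x$ and go to Step 2.

*Step 5.* If it returns $M$, let $Y=\{y\in S\mid M(Ty)\le\beta\}$. If $Y\ne\varnothing$, add $\|P_Yz-z\|^2$ to $\sigma$ and replace $z$ by $P_Yz$.

*Step 6.* If $Y=\varnothing$ or $\sigma>\gamma^2$, set $\underline\alpha=\alpha$ and go to Step 1. Otherwise, go to Step 3.

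A *phase* is the work between two visits to Step 1. The *gap* is $J(\bar x)-\underline\alpha$.

**Proposition 2.** *The inequality $\underline\alpha\le\alpha^*$ holds throughout Algorithm 1. Each phase runs at most $3q$ local tests and multiplies the gap by at most $7/8$.*

We attach to a phase the number $\chi=4L\gamma^2/\delta$. Then

$$2Lr^2=\frac{\chi\Delta}{q^2}=\frac{\chi\delta}{2q^3}.\tag{5}$$

The task is therefore to run a local test in about $m$ calls when $Lr^2$ is as large as $m\Delta$. At that radius, the error of a cut on its own piece can exceed the tolerance by a factor of order $m$.

#### A.2 A local test for the subgradient oracle

Here $F=J$, and $K\ge1$ is a parameter. We denote by $g_k$ and $\ell_k$ the subgradient and the cut obtained at the query point $x_k$, and we put

$$s_k=1+(\beta-\ell_k)/\Delta.$$

All cuts are imposed as constraints. In addition, the cuts in a working set $W_n$ push the query point away from their boundaries. Each working cut carries a fixed integer *rank*.

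**Algorithm 3.**

*Step 0.* Set $Q_0=B$, $W_0=\varnothing$, and $n=0$.

*Step 1.* If $Q_n=\varnothing$, return $M=\max_{k<n}\ell_k$. Otherwise, let $x_n$ be the maximizer over $Q_n$ of

$$U_n\colon x\mapsto\sum_{k\in W_n}\ln\min\{s_k(x),4K\}-\frac K{2r^2}\|x-c\|^2.\tag{6}$$

*Step 2.* Call the oracle at $x_n$. If $J(x_n)\le\beta+\Delta$, return $x_n$. Set $Q_{n+1}=\{x\in Q_n\mid\ell_n(x)\le\beta\}$.

*Step 3.* Say that $k\in W_n$ is *linked* to $n$ if

$$r^2\|g_n-g_k\|^2\le K\Delta\,e(x_n,x_k).\tag{7}$$

If no index is linked to $n$, set $W_{n+1}=W_n\cup\{n\}$ and give $n$ rank 1. Otherwise, take a linked index $k$ of largest rank, set $W_{n+1}=(W_n\smallsetminus\{k\})\cup\{n\}$, and give $n$ the rank of $k$ plus 1.

*Step 4.* Increase $n$ by 1 and go to Step 1.

Test (7) replaces the unavailable index of the active piece. It may link cuts from different pieces, and the ranks limit the effect of such errors.

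**Proposition 4.** *Suppose that $B$ can be partitioned into at most $m$ sets such that any $x$ and $x'$ in the same set with $e(x,x')>\Delta$ satisfy*

$$r^2\|g(x)-g(x')\|^2\le K\Delta\,e(x,x').$$

*Then Algorithm 3 completes the local test in at most $1+2K+2m(1+2\ln4K)^2$ calls. For $K=m\Lambda^2$, this is at most $75K$.*

#### A.3 A local test for the component oracle

Set $\eta=\delta/(2\Lambda)$ and

$$\Phi(t_1,\dots,t_m)=\eta\ln\Big(\frac1m\sum_{i=1}^m\exp(t_i/\eta)\Big).$$

We take $F=\Phi(J_1,\dots,J_m)$, so that $J-\delta/2\le F\le J$. The test maintains affine minorants $a_i\le J_i$. After each change of these minorants, it recomputes:

- the model $M=\Phi(a_1,\dots,a_m)$;
- the minimizer $x$ of $M+(L/m)\|\cdot-c\|^2$ over $B$;
- the weights $\pi_i=\exp(a_i(x)/\eta)\big/\sum_j\exp(a_j(x)/\eta)$.

**Algorithm 5.**

*Step 0.* For every $i$, let $a_i$ be the cut of $J_i$ at $c$.

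*Step 1.* Repeat the following $\lceil8m\ln(32m^2)\rceil$ times. Draw $i$ with probability $(1+m\pi_i)/(2m)$, obtain the cut $\ell$ of $J_i$ at $x$, and replace $a_i$ by $a_i+(\ell-a_i)/(1+m\pi_i)$.

*Step 2.* Evaluate $F(x)$. If $F(x)\le\beta+\Delta$, return $x$. If $M(x)>\beta+\Delta/2$, return $M$. Otherwise, go to Step 0.

**Proposition 6.** *If $2Lr^2\le\min\{m\Delta,\eta\}$, the output of Algorithm 5 is always correct and its expected number of calls is $O(m\Lambda)$.*

### B. Main results

With the subgradient oracle, Step 0 of Algorithm 1 takes any $x_0\in S$ and, for $1\le n\le m$, a minimizer $x_n$ of $\max_{k<n}\ell_k$ over $S$. Then $\bar x$ is the best of these points and $\underline\alpha$ is the last minimal value.

**Theorem 7.** *Let $J$ be convex and $K=m\Lambda^2$. Run Algorithm 1 with $F=J$ and the local test of Algorithm 3. In each case below, it returns $\bar x\in S$ and $\underline\alpha\le\alpha^*$ with $J(\bar x)-\underline\alpha\le\varepsilon$.*

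(i) *Under* (P), *with $\gamma=D$ and $q=\lceil\sqrt{\chi/K}\rceil$, the number of calls is*

$$O\big(m\Lambda^3+\Lambda\sqrt{m\kappa}\big).$$

(ii) *Suppose in addition that $J-\alpha^*\ge\mu\,d(\cdot,S^*)^2/2$ on $S$ for a known $\mu>0$. With $\gamma^2=8\delta/\mu$ and $q=\lceil\sqrt{\chi/K}\rceil$, the number of calls is*

$$O\big((m\Lambda^2+\Lambda\sqrt{mL/\mu})\ln(2+\kappa)\big).$$

(iii) *Under* (P′) *alone, with $\gamma=D$ and $q=\lceil\chi^{1/2}K^{-1/4}\rceil$, the number of calls is*

$$O\big(m\Lambda^3+\Lambda^{3/2}m^{3/4}\sqrt\kappa\big).$$

With the component oracle, Step 0 takes the cuts of all the functions $J_i$ at one point of $S$. Then $\bar x$ minimizes their maximum over $S$, and $\underline\alpha$ is the minimal value.

**Theorem 8.** *In problem* (1), *run Algorithm 1 with the function $F$ and the local test of Section III-A.3, with $\gamma=D$, and with $q=\lceil\max\{(\chi/m)^{1/2},(\Lambda\chi)^{1/3}\}\rceil$. It returns $\bar x\in S$ and $\underline\alpha\le\alpha^*$ with $J(\bar x)-\underline\alpha\le\varepsilon$. The expected number of calls to the component oracle is*

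$$O\big(m+\Lambda^{4/3}m\kappa^{1/3}+\Lambda\sqrt{m\kappa}\big).$$

### C. Implementation

*Auxiliary problems.* These are convex programs over $S$ with explicit data, and they require no oracle call. Algorithm 3 stores at most $75K$ cuts and Algorithm 5 stores $m$ affine functions. We do not bound the arithmetic cost of these programs.

*Unknown $m$ and $L$.* The bounds produced by Algorithms 1 and 3 are valid even if $m$ and $L$ are misspecified. Let $C$ be the constant in Theorem 7(i). For $t=0,1,\dots$ and each power of two $\hat m\le2^t$, run the method with $\hat m$ and

$$\hat L=\frac{4^t\varepsilon}{\hat m(1+\ln\hat m)^2D^2},$$

and interrupt it after $2^{t+1}C$ calls. Let $n=m\Lambda^3+\Lambda\sqrt{m\kappa}$. Once $2^t$ exceeds a constant multiple of $n$, the run with $m\le\hat m<2m$ has $\hat L\ge L$ and terminates. Hence $O(n\ln(2n))$ calls suffice under (P), knowing only $S$, $D$, and $\varepsilon$.

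*Complex constraints.* The conclusion of [5] asks how to avoid projections onto a complicated feasibility set. Suppose that this set is $\{x\in S\mid H(x)\le0\}$, where $S$ is simple and $H$ is a finite maximum of convex functions with $L$-Lipschitz gradients. For $J$ as in (1), Theorems 7 and 8 apply to $\max\{J-\alpha,H\}$. They either certify that the level $\alpha$ is infeasible or give a point with $J\le\alpha+\varepsilon$ and $H\le\varepsilon$. No projection onto $\{H\le0\}$ is used, but feasibility is only approximate.

### D. Comparisons with existing methods

The closest results for the subgradient oracle are those of Zhang and Sra [18] and Lin and Zhang [11], [12]. They use the fact that two of any $m+1$ trial points lie in the same piece, and they spend of the order of $m$ calls per step of a smooth method. The accelerated form of this argument gives $m\sqrt\kappa$, or $m\sqrt{L/\mu}$ per digit under quadratic growth. For (1), Theorem 7 replaces the factor $m$ in these terms by $\Lambda\sqrt m$. The class studied in those papers requires only $e(x,x')\le L\|x-x'\|^2/2$ on each piece. We make no claim for that larger class.

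For the component oracle, Carmon, Jambulapati, Jin, and Sidford consider 1-Lipschitz components on the unit ball. Up to logarithms, they obtain $m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-1}$ calls when $L=O(1/\varepsilon)$ [3], and $m\varepsilon^{-1/3}+\varepsilon^{-2}$ calls when $L=1$ [4]. For $L=1$, Theorem 8 replaces $\varepsilon^{-2}$ by $\sqrt{m/\varepsilon}$. It needs no Lipschitz bound on the components and is nearly optimal for all $m$, whereas the bound of [4] is so for large $m$. Their iterations, on the other hand, are much cheaper than ours.

Several ingredients are borrowed.

- The accumulation of squared steps in Step 6 of Algorithm 1 comes from [7], [8], [5]. Bracketing the optimal value is as in [10], and the map $T$ is the averaging device of accelerated level methods [9].
- Function (6) is a variant of the regularized analytic barrier of [14]. Cuts are dropped from a barrier in [1].
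- The rank rule is a greedy rule of the kind used in on-line chain partitioning [6].
- Smoothing a maximum and linearizing its components on small balls is due to [3], [4]. The update in Algorithm 5 is a form of dual coordinate ascent [16].

To our knowledge, the exchange inequality (A2) and its use with hidden pieces are new.

## IV. Application to minimax set theoretic image recovery

### A. General principle

Let $S_1,\dots,S_m$ be nonempty closed convex sets with projectors $P_i$. Following [5], put $J_{\max}=\max_id(\cdot,S_i)$. Let

$$d^*=\inf J_{\max}(S),\qquad\kappa_*=\frac{D^2}{\varepsilon(d^*+\varepsilon)}.$$

The *remotest set oracle* returns $P_ix$ for some $i$ with $d(x,S_i)=J_{\max}(x)$. The *individual oracle* returns $P_ix$ for an index chosen by the algorithm. The function $J_i=d(\cdot,S_i)^2/2$ has the 1-Lipschitz gradient $\mathrm{Id}-P_i$. These two oracles are therefore those of Section II-B for $J=J_{\max}^2/2$ and $L=1$.

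**Corollary 9.** *Without knowing $d^*$, one can compute $\bar x\in S$ and certify that $J_{\max}(\bar x)\le d^*+\varepsilon$*

(i) *deterministically, with $O(m\Lambda^3+\Lambda\sqrt{m\kappa_*})$ calls to the remotest set oracle;*

(ii) *with $O(m+\Lambda^{4/3}m\kappa_*^{1/3}+\Lambda\sqrt{m\kappa_*})$ calls to the individual oracle in expectation.*

For a fixed inconsistent problem, these counts are $O(\varepsilon^{-1/2})$ as $\varepsilon\to0$. The projected subgradient method applied to $J_{\max}$ guarantees $O(D^2/\varepsilon^2)$ remotest set projections for $\varepsilon\le D$ [15, Section 3.2]. When $d^*=0$, the order in (ii) can also be obtained from [3] by smoothing the distances.

### B. Lower bounds

The next theorem shows that Corollary 9, together with the projected subgradient method for very large $m$, is optimal up to powers of $\Lambda$.

**Theorem 10.** *There is an absolute constant $c_0>0$ with the following property. Fix $m\ge2$, $d^*\ge0$, and $0<\varepsilon\le D/4$. Let $S$ be the ball of diameter $D$ centered at $0$ in $\mathbb R^N$, with $N$ sufficiently large. Consider a randomized algorithm whose queries and output lie in $S$, and suppose that either*

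(i) *it makes fewer than $c_0\min\{D^2/\varepsilon^2,\ m+\sqrt{m\kappa_*}\}$ calls to the remotest set oracle, which may also disclose the index; or*

(ii) *$\kappa_*\ge144$, and it makes fewer than $c_0(m\kappa_*^{1/3}+\sqrt{m\kappa_*})$ calls to the individual oracle.*

*Then there are $m$ polyhedra with $\inf J_{\max}(S)=d^*$ for which the output satisfies $J_{\max}>d^*+\varepsilon$ with probability at least $1/2$.*

**Corollary 11.** *Let $m\ge2$, and let $S$ and the algorithms be as in Theorem 10. For $N$ sufficiently large, solving every instance of* (1) *to accuracy $\varepsilon$ with probability greater than $1/2$ requires $\Omega(m+\sqrt{m\kappa})$ calls to an oracle returning the value and gradient of an active piece. If $\kappa\ge288$, it requires $\Omega(m\kappa^{1/3}+\sqrt{m\kappa})$ calls to the component oracle.*

The proof uses the method of hidden orthonormal directions [13], [17]. Its third construction adapts to projections the lower bound of [3].

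## V. Conclusion

In high dimension, a subgradient of a maximum of $m$ smooth convex functions is worth about $1/\sqrt m$ of a gradient in the leading term of the complexity, even when the pieces are hidden. The same level iteration gives the nearly optimal count when pieces are evaluated one at a time. Three questions remain open: whether the powers of $\ln m$ are necessary, whether the exponent $3/4$ in Theorem 7(iii) is sharp, and how cheaply the auxiliary problems can be solved.

## Appendix A – Proofs

*Proof of Proposition 2:* Consider a phase. At Step 3 we have $F(w)>\alpha+\delta$. A returned point therefore satisfies

$$F(x)\le\beta+\Delta<F(w)-\delta/q+\Delta=F(w)-\delta/(2q).$$

Initially $F(w)\le\alpha+2\delta$, so at most $2q$ tests return a point.

If a test returns $M$, then $M>\beta$ on $B$. Thus $Y$ contains no point $y$ with $\|y-z\|^2\le\gamma^2/q$. Either $Y=\varnothing$ or $\sigma$ increases by more than $\gamma^2/q$. Hence at most $q$ tests return a minorant.

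Suppose that $\alpha\ge\alpha^*$, and let $x^*$ be the projection of $\bar x$ onto $S^*$. Then $F(x^*)\le\alpha$, and convexity gives

$$M(Tx^*)\le F(Tx^*)\le(1-1/q)F(w)+\alpha/q=\beta.$$

So $x^*$ belongs to every set $Y$ of the phase. Summing (4) yields $\sigma\le\|\bar x-x^*\|^2\le\gamma^2$. Consequently, Step 6 updates $\underline\alpha$ only if $\alpha<\alpha^*$.

The gap was $4\delta$ at the start. After an exit at Step 6 it is $2\delta$. After an exit at Step 2 we have $J(w)\le\alpha+3\delta/2$ and $\underline\alpha=\alpha-2\delta$, so it is at most $7\delta/2$. ∎

*Proof of Proposition 4:* Both outputs are correct by construction. On $Q_n$ we have $s_k\ge1$ for all $k<n$. Thus each logarithm in (6) is concave on $Q_n$, with values in $[0,\ln4K]$. When $Q_n\neq\varnothing$, put $V_n=U_n(x_n)$. Then

$$V_0=0\quad\text{and}\quad V_n\ge-K/2.\tag{A1}$$

Suppose that iteration $n$ does not return and that $Q_{n+1}\ne\varnothing$. If no index is linked to $n$, then $V_{n+1}\le V_n+\ln4K$, because $Q_{n+1}\subset Q_n$. We claim that if $n$ replaces a linked index $k$, then

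$$V_{n+1}\le V_n-1/2.\tag{A2}$$

Put $s=s_k(x_n)\ge1$, $v=-s_n(x_n)>0$, and $e=e(x_n,x_k)=\Delta(s+v)$. By (2) and (7),

$$e\le2r\|g_n-g_k\|\le2\sqrt{K\Delta e}.$$

Hence $s<s+v\le4K$. The $k$th term of (6) is therefore differentiable at $x_n$, with value $\ln s$ and gradient $-g_k/(\Delta s)$.

Let $G$ be $U_n$ with this term removed. It is strongly concave on $Q_n$ with modulus $K/r^2$. Take $y\in Q_{n+1}$ and put $h=y-x_n$. Since $x_n$ maximizes $U_n$ over $Q_n$, the derivative of $G$ at $x_n$ in the direction $h$ is at most $\langle h\mid g_k\rangle/(\Delta s)$. Therefore

$$G(y)\le V_n-\ln s+\frac{\langle h\mid g_k\rangle}{\Delta s}-\frac K{2r^2}\|h\|^2.$$

Put $t=s_n(y)=-v-\langle h\mid g_n\rangle/\Delta\ge1$. Since $U_{n+1}(y)\le G(y)+\ln t$, we obtain

$$U_{n+1}(y)\le V_n+\Big(\ln\frac ts-\frac ts\Big)-\frac vs+\Big(\frac{\langle h\mid g_k-g_n\rangle}{\Delta s}-\frac K{2r^2}\|h\|^2\Big).$$

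The first bracket is at most $-1$. Maximizing the second over $h$ and using (7), we bound it by

$$\frac{r^2\|g_k-g_n\|^2}{2K\Delta^2s^2}\le\frac{s+v}{2s^2}.$$

Thus

$$U_{n+1}(y)\le V_n-\frac{s+v}s\Big(1-\frac1{2s}\Big)\le V_n-\frac12,$$

which proves (A2).

Now suppose that a call is made at $x_n$, and let $\omega=|W_n|$. Of the first $n$ iterations, $\omega$ found no link and $n-\omega$ made a replacement. By (A1) and (A2),

$$n\le K+\omega(1+2\ln4K).\tag{A3}$$

It remains to bound $\omega$. Let $k<k'$ be elements of $W_n$ of equal rank. Then $k\in W_{k'}$. If $k$ had been linked to $k'$, the rank of $k'$ would exceed that of $k$. So they were not linked. Moreover $e(x_{k'},x_k)>\Delta$, since $J(x_{k'})>\beta+\Delta$ and $\ell_k(x_{k'})\le\beta$. By the hypothesis, $x_k$ and $x_{k'}$ lie in different sets of the partition.

Hence $W_n$ has at most $m$ elements of each rank, and its $j$th smallest rank is at least $j/m$. Each iteration increases the sum of the ranks in the working set by 1. Therefore $n\ge\omega^2/(2m)$. Substituting in (A3),

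$$n\le K+\sqrt{2mn}\,(1+2\ln4K)\le K+\frac n2+m(1+2\ln4K)^2.$$

This gives the stated bound. For $K=m\Lambda^2$, we have $\ln4K\le\ln4+3(\Lambda-1)$. Hence $1+2\ln4K\le6\Lambda$, and the bound is at most $75K$. ∎

*Proof of Proposition 6:* Each $a_i$ is a convex combination of cuts of $J_i$ at points of $B$. In particular $M\le F$. At the current point $x$, put $e_i=J_i(x)-a_i(x)$. By (3) and the convexity of the squared norm,

$$\|\nabla J_i(x)-\nabla a_i\|^2\le2Le_i\quad\text{and}\quad0\le e_i\le2Lr^2\le\eta.\tag{A4}$$

Let $v$ and $v^*$ be the minima over $B$ of $M+(L/m)\|\cdot-c\|^2$ and $F+(L/m)\|\cdot-c\|^2$. Put $\Gamma=F(x)-M(x)$. Since $\exp t\le1+2t$ on $[0,1]$,

$$0\le v^*-v\le\Gamma=\eta\ln\sum_i\pi_i\exp(e_i/\eta)\le2\sum_i\pi_ie_i.\tag{A5}$$

Suppose that $i$ is drawn, and put $\theta=\pi_i/(1+m\pi_i)\le1/m$. Let $M'$ and $v'$ be the updated quantities. The gradient inequality for the convex function $\Phi$ at $(a_j(x))_j$ gives

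$$M'(y)\ge M(x)+\langle y-x\mid\nabla M(x)\rangle+\theta\big(e_i+\langle y-x\mid\nabla J_i(x)-\nabla a_i\rangle\big).$$

Add $(L/m)\|y-c\|^2$ and use the optimality condition for $x$. For $y\in B$, we get

$$M'(y)+\frac Lm\|y-c\|^2\ge v+\theta e_i+\theta\langle y-x\mid\nabla J_i(x)-\nabla a_i\rangle+\frac Lm\|y-x\|^2.$$

Minimizing the right side over $y\in\mathbb R^N$ and using (A4) yields

$$v'\ge v+\theta e_i(1-m\theta/2)\ge v+\theta e_i/2.$$

Average over $i$ and apply (A5):

$$\mathsf E[v'-v]\ge\frac1{4m}\sum_i\pi_ie_i\ge\frac\Gamma{8m}\ge\frac{v^*-v}{8m}.$$

Initially $v^*-v\le2Lr^2\le m\Delta$. After $n$ updates, $\mathsf E[v^*-v]\le m\Delta\exp(-n/(8m))$. Since $v'\le v^*$, the last display also gives $\Gamma\le8m(v^*-v)$. Thus $\mathsf E\,\Gamma\le\Delta/4$ at Step 2.

With probability at least $1/2$, we then have $\Gamma\le\Delta/2$, and Step 2 returns. Each pass costs $O(m\Lambda)$ calls, and the expected number of passes is at most 2. Finally, if $M$ is returned, every $y\in B$ satisfies

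$$M(y)\ge M(x)-Lr^2/m\ge M(x)-\Delta/2>\beta.\qquad∎$$

*Proof of Theorem 7:* Two of the initial points, say $x_k$ and $x_n$ with $k<n$, lie in the same set of the partition. The initial gap is at most $J(x_n)-\max_{j<n}\ell_j(x_n)\le e(x_n,x_k)$. By (2) and (P′), which holds in all three cases, this is at most $LD^2$. Correctness of the output follows from Proposition 2.

(i): By (5), $2Lr^2\le K\Delta$. Thus (P) implies the hypothesis of Proposition 4, and a phase costs at most $225Kq$ calls. Every phase has a gap in $]\varepsilon,LD^2]$, so $16\le\chi<16\kappa$. From one phase to the next, $\chi$ grows by a factor at least $8/7$.

There are $O(\Lambda)$ phases with $\chi\le K$, and they cost $O(K\Lambda)$ in total. In the others $q\le2\sqrt{\chi/K}$, and a geometric sum bounds their cost by $O(\sqrt{K\kappa})$.

(ii): We have $d(\bar x,S^*)^2\le2(J(\bar x)-\underline\alpha)/\mu=8\delta/\mu$, so the choice of $\gamma$ is valid. Now $\chi=32L/\mu$. Each phase costs $O(K+\sqrt{KL/\mu})$, and there are $O(\ln(2+\kappa))$ phases.

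(iii): By (5), $2Lr^2\le\sqrt K\Delta$. If $x,x'\in B$ lie in the same set and $e(x,x')>\Delta$, then

$$r^2\|g(x)-g(x')\|^2\le4L^2r^4\le K\Delta^2\le K\Delta\,e(x,x').$$

So Proposition 4 applies. Summing as in (i) gives $O(K\Lambda+K^{3/4}\sqrt\kappa)$. ∎

*Proof of Theorem 8:* Step 0 and the evaluation of $J(\bar x)$ cost $2m$ calls. By (3), the initial gap is at most $LD^2/2$. The values $J_i(\bar x)$ and $J_i(w)$ are always available from earlier calls.

By (5) and the choice of $q$, we have $2Lr^2\le m\Delta$ and $2Lr^2\le\delta/(2\Lambda)=\eta$. Propositions 2 and 6 bound the expected cost of a phase by $O(qm\Lambda)$. Since $\chi\ge1$, this is $O(\Lambda\sqrt{m\chi}+\Lambda^{4/3}m\chi^{1/3})$. The values of $\chi$ grow geometrically and stay below $16\kappa$, so summation gives the result. ∎

*Proof of Corollary 9:* Apply Theorem 7(i) or Theorem 8 to $J=J_{\max}^2/2$. Put $A=J_{\max}(\bar x)$ and $b=\sqrt{2\max\{\underline\alpha,0\}}$, so that $b\le d^*\le A$. Stop as soon as $A-b\le\varepsilon$.

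Both $(A-b)^2$ and $d^*(A-b)$ are at most $A^2-b^2\le2(J(\bar x)-\underline\alpha)$. Termination thus occurs no later than when the gap reaches $\varepsilon\max\{d^*,\varepsilon\}/2$. The iterates do not depend on the tolerance, so the theorems apply with this tolerance, for which $\kappa\le4\kappa_*$. ∎

*Proof of Theorem 10:* We construct random instances on which every deterministic algorithm fails with probability at least $1/2$. Averaging over the seed of a randomized algorithm then gives the claim. Put

$$R=D/2,\qquad\nu=\kappa_*/144,\qquad\text{so that}\quad\frac{R^2}{16\nu}>2\varepsilon d^*+\varepsilon^2.\tag{A6}$$

*Chains.* Fix a unit vector $u_0$. Let $(u_{b,j})_{1\le b\le p,\,1\le j\le k}$ be a uniformly random orthonormal family in $u_0^\perp$. Write $\xi_{b,j}=\langle x\mid u_{b,j}\rangle$, and let $\xi_{b,0}=a_0$ be a constant. For $\tau>0$, condition $(b,j)$ is the inequality

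$$\xi_{b,j}\ge\xi_{b,j-1}-2\tau.$$

Each set $S_i$ is attached to one chain $b$. It is defined by some conditions $(b,j)$, no two consecutive, and possibly by one equation $\langle x\mid u_0\rangle=\pm d^*$. The normals of these constraints are mutually orthogonal. Thus $P_ix$ does not change if we delete conditions that $x$ satisfies. Sets are repeated if a construction has fewer than $m$ of them.

The *truncated oracle* keeps counters $j_b$, initially zero. When an index $i$ attached to $b$ is used, $j_b$ increases by 1 if $S_i$ includes condition $(b,j_b+1)$. The answer is then the projection onto $S_i$ with all conditions $(b,j)$, $j>j_b$, deleted.

*Claim.* Fix an algorithm making $n$ calls. For $N$ large, with probability at least $3/4$, all true answers equal the truncated ones and the output satisfies $|\xi_{b,j}|\le\tau$ whenever $j>j_b$.

To prove this, fix a word in $\{1,\dots,m\}^n$ and feed the algorithm the truncated answers for these indices. On impossible histories, let it use the point $0$. The word determines the counters. Each query, and the output, is a function of those $u_{b,j}$ for which $j\le j_b$ at that time.

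Given these vectors, any other $u_{b,j}$ is uniform on the unit sphere of a subspace of dimension at least $N'=N-1-pk$. By the spherical cap bound [2, Lemma 2.2], the probability that $|\xi_{b,j}|>\tau$ is at most $2\exp(-N'\tau^2/(2R^2))$. Take a union bound over the $m^n(n+1)pk$ choices of word, time, and vector. For $N$ large, none of these events occurs with probability at least $3/4$.

In that case, consider the word of indices used in the true run. Suppose that the true and truncated runs agree before some call, and let $j_b$ be the counter before that call. Every deleted condition has index at least $j_b+2$. It involves two coordinates of modulus at most $\tau$, so it is satisfied. The two answers therefore agree, and the Claim follows by induction.

*First construction.* Take

$$k=1,\quad p=\min\{m,\lfloor R^2/(4\varepsilon^2)\rfloor\},\quad a=R/\sqrt p\ge2\varepsilon,\quad\tau=a/4,\quad a_0=d^*+a+2\tau.$$

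Let $S_b=\{x\mid\xi_{b,1}\ge d^*+a\}$. On $S$ we have $\min_b\xi_{b,1}\le a$, with equality at $a\sum_bu_{b,1}$. So the optimal value is $d^*$.

After fewer than $p$ calls, some counter is zero. By the Claim, the output then has $J_{\max}\ge d^*+3a/4>d^*+\varepsilon$. This gives a lower bound of order $\min\{m,D^2/\varepsilon^2\}$.

*Common features of the other constructions.* We take $a_0=a=R/\sqrt{pk}$ and $\tau=a/(6k)$. A *positive* set has the equation $\langle x\mid u_0\rangle=d^*$ and only conditions of odd index. A *negative* set has the equation $\langle x\mid u_0\rangle=-d^*$ and only conditions of even index. Both kinds occur, so $J_{\max}\ge d^*$. Equality holds at $a\sum_{b,j}u_{b,j}\in S$.

Let $\zeta_j=\max\{0,\xi_{b,j-1}-\xi_{b,j}-2\tau\}$ be the violation of condition $(b,j)$. It contributes at least $\zeta_j^2/2$ to the squared distance to the set that includes this condition. If $|\xi_{b,k}|\le\tau$, then

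$$\sum_{j=1}^k\zeta_j\ge a-(2k+1)\tau\ge a/2.\tag{A7}$$

*Second construction ($\nu\ge m$).* Take $p=\lfloor m/2\rfloor$ and $k=\lfloor\sqrt{\nu/p}\rfloor$. For each chain, use one positive set with all its odd conditions and one negative set with all its even conditions.

With either oracle, fewer than $pk$ calls leave some counter below $k$. Average the squared distances from the output to the two sets of that chain. The Claim and (A7) give

$$J_{\max}^2\ge(d^*)^2+\frac14\sum_j\zeta_j^2\ge(d^*)^2+\frac{a^2}{16k}=(d^*)^2+\frac{R^2}{16pk^2}.$$

By (A6), this exceeds $(d^*+\varepsilon)^2$. The resulting lower bound $pk$ is of order $\sqrt{m\kappa_*}$.

If $\nu\ge m$, this bound proves (i). If $\nu<m$, then $\sqrt{m\kappa_*}<12m$, and the first construction proves (i).

*Third construction ($\nu\ge1$).* Take $p=1$, $k=\lfloor\nu^{1/3}\rfloor$, and $m'=\lfloor m/2\rfloor$ sets of each sign. Assign each condition, independently and uniformly, to one of the $m'$ sets of the appropriate sign.

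Run the algorithm against the truncated individual oracle. Stage $j$ consists of the calls made while the counter equals $j-1$. Until that stage ends, the answers depend on the location of condition $j$ only through the fact that it has not been hit. Thus stage $j$ is completed within $m'/8$ calls with probability at most $1/8$. Call such a stage short.

If the counter reaches $k$ in fewer than $m'k/16$ calls, more than $k/2$ stages are short. By Markov's inequality, this has probability at most $1/4$. Together with the Claim, it follows that with probability at least $1/2$ the true output satisfies $|\xi_{1,k}|\le\tau$.

By (A7), some $\zeta_j$ is then at least $a/(2k)$. Average the squared distances to the set that includes this condition and to a set of the opposite sign:

$$J_{\max}^2\ge(d^*)^2+\frac{a^2}{16k^2}=(d^*)^2+\frac{R^2}{16k^3}>(d^*+\varepsilon)^2.$$

This gives a lower bound of order $m\kappa_*^{1/3}$. The term $\sqrt{m\kappa_*}$ in (ii) is supplied by the second construction when $\nu\ge m$, and is less than $12m$ otherwise. ∎

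*Proof of Corollary 11:* Use the instances of Theorem 10 with $J_i=L\,d(\cdot,S_i)^2/2$. The oracle answers for $J_i$ are determined by $x$ and $P_ix$. Choose a small tolerance $\varepsilon_1>0$ for $J_{\max}$, and choose $d^*\ge0$ such that $L\varepsilon_1(d^*+\varepsilon_1/2)=\varepsilon$.

Then $J>\alpha^*+\varepsilon$ if and only if $J_{\max}>d^*+\varepsilon_1$. Moreover, $\kappa/2\le D^2/(\varepsilon_1(d^*+\varepsilon_1))\le\kappa$. For $\varepsilon_1$ small enough, the term $D^2/\varepsilon_1^2$ does not attain the minimum in Theorem 10(i). Both bounds follow. ∎

## References

[1] D. S. Atkinson and P. M. Vaidya, "A cutting plane algorithm for convex programming that uses analytic centers," *Math. Programming*, vol. 69, pp. 1-43, 1995.

[2] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, pp. 1-58. Cambridge: Cambridge University Press, 1997.

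[3] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss," in *Proc. Conf. Learning Theory*, 2021.

[4] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2024.

[5] P. L. Combettes and J. Luo, "An adaptive level set method for nondifferentiable constrained image recovery," *IEEE Trans. Image Process.*, vol. 11, pp. 1295-1304, 2002.

[6] S. Felsner, "On-line chain partitions of orders," *Theoret. Comput. Sci.*, vol. 175, pp. 283-292, 1997.

[7] S. Kim, H. Ahn, and S. C. Cho, "Variable target value subgradient method," *Math. Programming*, vol. 49, pp. 359-369, 1991.

[8] K. C. Kiwiel, "The efficiency of subgradient projection methods for convex optimization," Parts I and II, *SIAM J. Control Optim.*, vol. 34, pp. 660-697, 1996.

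[9] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization," *Math. Programming*, vol. 149, pp. 1-45, 2015.

[10] C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov, "New variants of bundle methods," *Math. Programming*, vol. 69, pp. 111-147, 1995.

[11] Z. Lin and Z. Zhang, "Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization," arXiv:2601.14680, 2026.

[12] Z. Lin and Z. Zhang, "Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration," arXiv:2609.11480, 2026.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[14] Yu. Nesterov, "Complexity estimates of some cutting plane methods based on the analytic barrier," *Math. Programming*, vol. 69, pp. 149-176, 1995.

[15] Yu. Nesterov, *Introductory Lectures on Convex Optimization*. Boston, MA: Kluwer, 2004.

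[16] S. Shalev-Shwartz and T. Zhang, "Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization," *Math. Programming*, vol. 155, pp. 105-145, 2016.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, vol. 29, 2016.

[18] Z. Zhang and S. Sra, "Linearly convergent algorithms for nonsmooth problems with unknown smooth regions," arXiv:2507.19465, 2025.
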